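# Allocation of connected units and the adjacency it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm rents out units to requests whose periods and sizes are known in advance. Each accepted request must keep a connected set of units in a given adjacency graph. The complete graph gives the bandwidth allocation problem, and the path gives the storage allocation problem. We ask how sparse the graph can be if it must accommodate every set of requests that is feasible for bandwidth $K$. With exactly $K$ units, the balanced complete bipartite graph suffices. Its maximum degree $\lceil K/2\rceil$ is the least possible, and its number of edges is within $K/4$ of the least possible. With $x$ spare units, $\Omega(K^2/(x+1)^2)$ edges are necessary. Nevertheless, maximum degree three suffices with $O(K^{3/4}\log K)$ spare units. Degree two needs linearly many spare units, and any bounded degree needs $\Omega(\sqrt K)$.

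## 1. Introduction

Let $N=\{1,\dots,n\}$ be a set of requests. Request $i$ has integer start and finish times $0\le s_i<t_i\le T$, a positive integer size $d_i$, and a weight $w_i>0$. It is *alive* in the time slots $t$ with $s_i<t\le t_i$, which form its *period*. Write $m_t(N)$ for the total size alive in slot $t$, and call $\max_t m_t(N)$ the *load* of $N$.

A *layout* is a simple graph $H=(V,E)$, whose vertices are called *units*. An *allocation* of $N$ in $H$ gives each request $i$ a set of $d_i$ units that induces a connected subgraph. The request keeps this set throughout its period, and requests alive in a common slot receive disjoint sets. We say that $H$ is *$K$-universal* if every set of requests of load at most $K$ has an allocation in $H$. Such a layout has $|V|-K$ *spare* units.

Chen, Hassin and Tzur (2002) study the selection of a maximum-weight set of requests under two rules. In the Bandwidth Allocation Problem (BAP) the selected set must have load at most $K$. In the Storage Allocation Problem (SAP) it must have an allocation in a path of $K$ units. They separate the problems by an example with seven requests, and they interpret both as rental problems, the SAP being the one in which a customer's units must be adjacent.

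Rooms, booths and processors need not stand in a row, however, and their owner may be able to choose which pairs are adjacent. How much adjacency must be provided before the requirement ceases to cost any profit?

Earlier work mostly fixes the layout to be a path. Gergov (1999) shows, in our terms, that a path of $3K$ units is $K$-universal. Buchsbaum *et al.* (2004) show that $(1+O(r^{1/7}))K$ units suffice when all sizes are at most $rK$. For unrestricted sizes, a path needs linearly many spare units. Recent on-line work relaxes the rules by allowing requests to be split (Bender *et al.*, 2026) or moved (Jin, 2026). We allow neither.

General graphs appear in two related settings. A graph is *arbitrarily partitionable* if it can be divided into connected parts of any prescribed sizes (Barth *et al.*, 2002; see Horňák *et al.*, 2007, for an on-line version). This corresponds to requests that never depart, for which a path suffices. Secondly, expanders retain long paths after most of their vertices are removed (Alon and Chung, 1988). Arguments of this kind give universal layouts with $\epsilon K$ spare units, even for on-line allocation, but with a degree that grows as $\epsilon$ decreases. To our knowledge, the sparsest universal layouts have not been studied.

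We prove three results.

(i) Without spare units, the least maximum degree of a $K$-universal layout is exactly $\lceil K/2\rceil$, for $K\ge2$. The least number of edges lies between $K(K-1)/4+1/2$ and $\lfloor K^2/4\rfloor$. For even $K$, the layout of least maximum degree is unique.

(ii) With $x$ spare units, $\Omega(K^2/(x+1)^2)$ edges are necessary.

(iii) There is a $K$-universal layout of maximum degree three with $O(K^{3/4}\log K)$ spare units.

Result (iii) places no restriction on the sizes or on the number of requests, but it uses advance knowledge of their periods. We shall see that a sublinear number of spare units is impossible with degree two, and also for deterministic on-line allocation with any bounded degree. Sections 2, 3 and 4 contain the three results in this order.

## 2. Preliminaries and layouts without spare units

Only the order of the start and finish times matters, so we may assume that $T\le 2n$. If connectivity is ignored, requests of load at most $K$ can be served by $K$ units: take them in order of start time and give each any available units. We call this procedure a *sweep*.

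**Observation 1.** *A layout is $K$-universal if and only if, for every instance, the maximum weight that can be allocated in it is at least the optimal value of the BAP with capacity $K$. For a $K$-universal layout without spare units, the two values are equal.*

Indeed, if a set of load at most $K$ has no allocation, then some request of positive weight must be rejected from it. We also need a standard rounding property.

**Observation 2.** *Given a real number $y_i\ge0$ for each request, there are integers $z_i\in\{\lfloor y_i\rfloor,\lceil y_i\rceil\}$ such that, in each slot, the sum of the $z_i$ over the alive requests is the floor or the ceiling of the corresponding sum of the $y_i$. If the latter sum is the same in all slots, the former can be made the same in all slots too.*

To see this, take nodes $0,\dots,T$ and send flow $y_i$ along an arc from $s_i$ to $t_i$. Return the flow along the arcs $(t,t-1)$ or, for the second assertion, along a single arc $(T,0)$. The resulting circulation can be rounded, up or down on each arc, to an integral circulation.

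Let $B_K$ be the complete bipartite graph with sides of $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$ units. Sections 2.1 and 2.2 establish the following.

**Theorem 1.** *Let $K\ge2$.*

*(a) The layout $B_K$ is $K$-universal, and an allocation in it can be found in time polynomial in $n$ and $K$.*

*(b) Every $K$-universal layout with $K$ units has maximum degree at least $\lceil K/2\rceil$ and at least $K(K-1)/4+1/2$ edges. Requests of sizes one and two already force these bounds.*

*(c) If $K$ is even, then $B_K$ is the only $K$-universal layout with $K$ units and maximum degree $K/2$.*

### 2.1. The allocation in the bipartite layout

Add requests of size one, each alive in a single slot, until the total size is exactly $K$ in every slot. Apply Observation 2 with $y_i=d_i/2$. The resulting numbers $z_i$ have a constant sum $K_1\in\{\lfloor K/2\rfloor,\lceil K/2\rceil\}$, and the numbers $d_i-z_i$ have the constant sum $K-K_1$.

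By two sweeps, give request $i$ a set of $z_i$ units from a side with $K_1$ units, and $d_i-z_i$ units from the other side. If $d_i\ge2$, then $1\le z_i\le d_i-1$. The request therefore has units on both sides, and its set is connected. This proves (a).

### 2.2. The lower bounds and uniqueness

Let $H$ be a $K$-universal layout with $K$ units. Consider $K$ *tracks*, and call a finite sequence $W=(P_1,\dots,P_R)$ of pairs of tracks a *word*.

A word defines an instance on the slots $1,\dots,2R+1$. For each $j$, one request of size two is alive in slot $2j$ only. For each track $a$, delete the slots $2j$ with $a\in P_j$, and make each maximal run of remaining slots the period of a request of size one. The total size is $K$ in every slot.

In each odd slot, an allocation determines a bijection $\sigma$ from tracks to units. Let $\Sigma(W)$ be the set of bijections that occur in the last slot of some allocation. This set is non-empty, and for the empty word it contains all bijections.

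Suppose that the pair $\{a,b\}$ is appended to $W$. The requests on the other tracks keep their units, so the new request of size two must take $\sigma(a)$ and $\sigma(b)$. Afterwards, the two new requests of size one may take these units in either order. Writing $\sim$ for adjacency and $(a\,b)$ for a transposition, we have

$$
\Sigma(W,\{a,b\})=\{\sigma,\ \sigma\circ(a\,b)\;:\;\sigma\in\Sigma(W),\ \sigma(a)\sim\sigma(b)\}. \tag{1}
$$

Call a non-empty word $W$ *minimal* if $|\Sigma(W)|$ is as small as possible. Fix such a word, and let $p_{ac}$ be the proportion of $\sigma\in\Sigma(W)$ with $\sigma(a)\sim\sigma(c)$. By (1), appending $\{a,c\}$ multiplies $|\Sigma(W)|$ by at most $2p_{ac}$. Hence $p_{ac}\ge1/2$ for every pair. For the last pair $\{a,b\}$ of $W$, we have $p_{ab}=1$.

Each bijection makes exactly $|E|$ pairs of tracks adjacent. Therefore

$$
|E|=\sum_{\{c,c'\}}p_{cc'}\ \ge\ \frac12\binom K2+\frac12 .
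$$

Similarly, the average degree of $\sigma(a)$ over $\sigma\in\Sigma(W)$ is

$$
\sum_{c\ne a}p_{ac}\ \ge\ 1+\frac{K-2}{2}=\frac K2. \tag{2}
$$

This proves (b).

For (c), assume that all degrees are at most $K/2$. Then (2) holds with equality for every minimal word $W$ and for either member $a$ of its last pair $\{a,b\}$. Thus $\sigma(a)$ has degree $K/2$ for every $\sigma\in\Sigma(W)$, and $p_{ac}=1/2$ for every $c\notin\{a,b\}$.

Fix such a $c$, and put

$$
\Gamma=\{\sigma\in\Sigma(W):\sigma(a)\sim\sigma(c)\},\qquad \Gamma'=\{\sigma\circ(a\,c):\sigma\in\Gamma\}.
$$

For $W'=(W,\{a,c\})$ we have $\Sigma(W')=\Gamma\cup\Gamma'$, and both sets have size $|\Sigma(W)|/2$. By minimality they are disjoint, and $W'$ is minimal too.

Applying the equality case to $W'$, we see that exactly half of the members of $\Sigma(W')$ make tracks $a$ and $b$ adjacent. All members of $\Gamma$ do so, and hence no member of $\Gamma'$ does. This says that $\sigma(c)\not\sim\sigma(b)$ for all $\sigma\in\Gamma$. Since $c$ was arbitrary, $\sigma(a)$ and $\sigma(b)$ have no common neighbor for any $\sigma\in\Sigma(W)$.

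Call an edge *terminal* if it equals $\sigma(a)\sigma(b)$ for some minimal word $W$ with last pair $\{a,b\}$ and some $\sigma\in\Sigma(W)$. We have shown that a terminal edge lies in no triangle and that its ends have degree $K/2$. Since $\Gamma\subseteq\Sigma(W')$, every edge that shares an end with a terminal edge is terminal. The layout is connected, because it accommodates a request of size $K$. So all its edges are terminal.

The neighborhoods of the two ends of any edge are now disjoint independent sets of $K/2$ units each. They cover $V$, and all degrees equal $K/2$. Hence $H=B_K$. ■

For $K\le5$, the theorem determines the least number of edges to be $\lfloor K^2/4\rfloor$. In particular, a path of four units is not 4-universal, but it becomes so when its two ends are joined.

## 3. The lower bound with spare units

Now let $H$ be $K$-universal with $x$ spare units. We again count allocations, in the spirit of Shannon's (1950) bound for switching networks. To limit the benefit of the spare units, we use requests of size $q=x+2$ in place of size two.

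Assume for the moment that $q\le K$. Put $g=\lfloor K/q\rfloor$ and $k=gq$, so that $K/2\le k\le K$. The layout has $k+y$ units, where $y\le x+q-1=2q-3$.

A *round* begins in a slot in which $g$ requests of size $q$, numbered $1,\dots,g$, are alive. It is specified by a permutation $\pi$ of $\{1,\dots,k\}$ and has two phases, with one replacement per slot.

- *Splitting.* For $j=1,\dots,g$, request $j$ of size $q$ is replaced by requests of size one, numbered $(j-1)q+1,\dots,jq$.
- *Merging.* For $j=g,\dots,1$, the requests of size one numbered $\pi((j-1)q+1),\dots,\pi(jq)$ are replaced by a new request of size $q$, numbered $j$.

The last slot of a round is the first slot of the next. The total size is always $k$.

A *position* is an ordered list of $g$ disjoint connected sets of $q$ units. Let $F$ be the number of positions, and let $D=(q+y)^k$.

**Lemma 1.** $FD^2\ge k!$.

**Proof.** For a position $P$ and an injection $\sigma:\{1,\dots,k\}\to V$, write $P\to\sigma$ if the splitting phase can lead from $P$ to the placement $\sigma$. Each request of size one has at most $q+y$ units to choose from when it starts. So each $P$ leads to at most $D$ placements, and there are at most $FD$ pairs with $P\to\sigma$.

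The merging phase is the splitting phase run backwards, up to the renumbering $\pi$. It can therefore lead from $\sigma$ to $P$ only if $P\to\sigma\circ\pi$. An allocation of $R$ rounds thus yields a sequence $(P_0,\sigma_1,P_1,\dots,\sigma_R,P_R)$ with

$$
P_{j-1}\to\sigma_j\quad\text{and}\quad P_j\to\sigma_j\circ\pi_j\qquad(j=1,\dots,R).
$$

Choose $\pi_1,\dots,\pi_R$ independently and uniformly at random. For fixed $\sigma$, the injection $\sigma\circ\pi_j$ takes $k!$ different values with equal probability. The expected number of positions $P$ with $P\to\sigma\circ\pi_j$ is therefore at most $FD/k!$.

It follows that the expected number of such sequences is at most $F(FD^2/k!)^R$. By universality there is always at least one. Letting $R$ grow proves the lemma. ■

**Theorem 2.** *For $K\ge2$, every $K$-universal layout with $x$ spare units satisfies*

$$
|E|\ \ge\ \frac{K^2}{5000\,(x+1)^2}.
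$$

**Proof.** If $q>K$, the bound follows from $|E|\ge1$. Otherwise, choose a spanning tree in each set of a position. These trees have $k-g$ edges in total. As $q\ge2$, the edges determine the sets up to their order. Since $k-g\ge k/2$,

$$
F\le g!\binom{|E|}{k-g}\le g!\left(\frac{2e|E|}{k}\right)^{k-g}.
$$

Also, $k!/g!\ge (k!)^{(k-g)/k}\ge(k/e)^{k-g}$ and $q+y\le3(q-1)$. Substituting in Lemma 1 and taking $(k-g)$th roots, we obtain

$$
\frac ke\ \le\ \frac{2e|E|}{k}\,\bigl(3(q-1)\bigr)^{2q/(q-1)}\ \le\ \frac{2e|E|}{k}\cdot81(q-1)^2 .
$$

The last step uses $3(q-1)\le3^{q-1}$. The theorem follows from $q-1=x+1$, $k\ge K/2$ and $648e^2<5000$. ■

**Corollary 1.** *A $K$-universal layout of bounded degree has $\Omega(\sqrt K)$ spare units. If its maximum degree is at most two, it has at least $6\lfloor K/5\rfloor$ units.*

**Proof.** The first assertion follows from Theorem 2, since $|E|=O(K+x)$.

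For the second, put $j=\lfloor K/5\rfloor$ and suppose that there are fewer than $6j$ units. One component has at least $K$ units, so no other component can hold a request of size $j$ or more. By adding an edge if necessary, we may assume that the large component is a cycle.

By Theorem 1, some instance $N_0$ of load four has no allocation in a path of four units. Multiply its sizes by $j$, and add a request of size $j$ that is always alive. The new instance has load at most $K$, so it has an allocation in the cycle.

The added request leaves a path of fewer than $5j$ units. Number these consecutively from one and mark the multiples of $j$, of which there are at most four. A request of size $dj$ holds exactly $d$ consecutive marked units. This gives an allocation of $N_0$ in a path of four units, a contradiction. ■

**Observation 3.** *Suppose that a deterministic algorithm learns of arrivals and departures only when they occur, and serves every instance of load at most $K$ in a layout of maximum degree $\Delta<K-1$. Then $x\ge K/(\Delta+1)^2$.*

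Indeed, present $K$ requests of size one. Their units contain an independent set $S$ with $|S|\ge K/(\Delta+1)>1$. End the requests on $S$ and present one request of size $|S|$. Each unit that it receives is one of the $x$ units left unoccupied at first, or is adjacent to one of them. Hence $|S|\le x(\Delta+1)$.

## 4. The layout of degree three

The construction has three steps. We first pack small requests into boxes, so that all sizes become at least a parameter $b\ge2$. We then cut the requests into pieces whose lengths are almost evenly distributed over $1,\dots,b$ at all times. A fixed stock of short paths can hold these pieces with little waste. Finally, we join the pieces of each request through a small switching network.

### 4.1. Boxing the small requests

In this subsection sizes are ignored, and $n_t(C)$ denotes the number of requests of $C$ alive in slot $t$. A *box* has a period and $h$ *rows*. A *packing* puts each request in a row of a box whose period contains its own, so that requests in the same row have disjoint periods. A row is *idle* in slot $t$ if its box is alive but none of its requests is. Put $A=3hb$.

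Boxing, the alternating strips of Lemma 2, and the recursive reuse of idle rows are due to Buchsbaum *et al.* (2004). Lemma 3 is a variant of their boxing theorem. Its additive error is linear in $b$, where theirs is about quadratic, at the price of a factor $\log K$.

**Lemma 2.** *Suppose that all requests of $C$ are alive in a common slot $c$. Then $C$ has a packing in which the period of each box is the union of the periods of its requests, and at most $n_t(C)/b+A$ rows are idle in each slot $t$.*

**Proof.** Alternately remove the $hb$ remaining requests that start earliest, forming an *early strip*, and the $hb$ that finish latest, forming a *late strip*. The last strip may be smaller. Sort each early strip by finish time and each late strip by start time. Divide each strip into groups of $h$ consecutive requests, and give each group a box, with one request per row. At most one group is incomplete.

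Let $t\le c$, so that a request is alive exactly when it has started. Let $S$ be the first early strip that contains a request not alive in slot $t$, if there is one. No box of a later strip is alive.

Consider the strips before $S$, or all strips if $S$ does not exist. Suppose that $p$ of them are early strips of full size. Then $n_t(C)\ge phb$, and at most $p+1$ of them are late strips. Each late strip has at most one box containing both a request that is alive and one that is not.

The strip $S$ contributes at most $hb$ idle rows, and the incomplete group leaves fewer than $h$ rows empty. The number of idle rows is therefore at most

$$
(p+1)h+hb+h\le n_t(C)/b+A .
$$

For $t\ge c$, the same argument applies with early and late strips interchanged. ■

**Lemma 3.** *Suppose that $n_t(N)\le K$ for all $t$, and let $\ell=\lfloor\log_{3/2}(6K)\rfloor$. Then $N$ has a packing with at most $n_t(N)/b+3A(\ell+1)$ idle rows in each slot $t$.*

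**Proof.** We describe a recursive procedure, first called on $(0,T]$. A call on $J=(u,v]$ is responsible for the requests whose periods lie in $J$. A start or finish time is *inside* $J$ if it lies strictly between $u$ and $v$. A row is *free* if the period of its box contains $J$ and none of the requests already in the row meets $J$.

1. Consider the endpoints inside $J$ of the requests already packed. Each such request was packed by an ancestor of the present call. Give the endpoint mass $(3/2)^j$ if that ancestor is $j$ levels above. Choose a median slot $c\in J$, so that each of $(u,c-1]$ and $(c,v]$ has at most half of the total mass inside it.
2. Let $C$ be the set of requests whose periods lie in $J$ and contain $c$. If there are at least $2A$ free rows, take from $C$ the $A$ requests that start earliest and then the $A$ remaining requests that finish latest, or all of $C$ if $|C|\le2A$. Put these *fillers* in distinct free rows. If there are fewer than $2A$ free rows, take no fillers.
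3. Pack the remaining set $C'\subseteq C$ in new boxes by Lemma 2. Recurse on $(u,c-1]$ and $(c,v]$ if they are non-empty.

If the total mass in a call is $\Phi$, then the total mass in either child is at most $\frac32(\Phi/2+K)$. By induction it never exceeds $6K$. Hence every packed request with an endpoint inside $J$ was packed by one of the $\ell$ nearest ancestors. We call these ancestors *recent*.

Fix a slot $t$. At any stage, let $Z$ be the number of rows idle in slot $t$, minus $1/b$ times the number of packed requests alive in slot $t$. Initially $Z=0$, and only calls with $t\in J$ change it. We examine such a call before it recurses.

*Case 1. There are at least $2A$ free rows.* If no new box is alive in slot $t$, then $Z$ does not increase. Otherwise some request of $C'$ is alive in slot $t$. Then so are the $A$ early fillers if $t\le c$, and the $A$ late fillers if $t\ge c$. They occupy $A$ rows that were idle. By Lemma 2, packing $C'$ increases $Z$ by at most $A$. So again $Z$ does not increase.

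*Case 2. There are fewer than $2A$ free rows.* Consider a row that is idle in slot $t$ at the start of the call but is not free. Either its box or one of its requests has an endpoint inside $J$. The endpoints of a box are endpoints of requests packed when the box was created. Therefore the row was created by a recent ancestor, or received a filler from one.

An ancestor that boxed a set $C''$ in Step 3 accounts for at most $n_t(C'')/b+A$ rows of the first kind and $2A$ rows of the second. These sets $C''$ are disjoint and already packed. Hence $Z\le2A+3A\ell$ at the start of the call, and $Z\le3A(\ell+1)$ after its packing.

Thus $Z\le3A(\ell+1)$ holds throughout, which proves the lemma. ■

### 4.2. Cutting the requests into pieces

Any family of periods has a *balanced labeling* by $0,\dots,b-1$: in a slot where $n$ members are alive, each label is carried by $\lfloor n/b\rfloor$ or $\lceil n/b\rceil$ of them (de Werra, 1971). To obtain one, select the members with the first label by Observation 2 with $y_i=1/b$, and label the rest inductively with $b-1$ labels.

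**Lemma 4.** *Suppose that a set of requests has load at most $L$ and that all its sizes are at least $b$. Then each size can be written as a sum of piece lengths from $\{1,\dots,b\}$ so that, in every slot, the alive requests have at most*

$$
Q=\frac{2L}{b(b-1)}+4b+2
$$

*pieces of each length.*

**Proof.** For each $\rho\in\{0,\dots,b-1\}$, take a balanced labeling of the requests whose sizes are congruent to $\rho$ modulo $b$. From such a request with label $a$, cut pieces of lengths $a$ and $(\rho-a)\bmod b$. Their sum is $\rho$ or $\rho+b$, and the size of the request is at least $\rho+b$.

What remains is a multiple of $b$. Divide it into *blocks* of length $b$, each having the period of the request. Take a balanced labeling of all the blocks, and cut a block with label $a$ into pieces of lengths $a$ and $b-a$. Discard all pieces of length zero.

Suppose that $n'$ requests and $n''$ blocks are alive in some slot. By balance, the number of pieces of any given length is at most

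$$
2\left(\frac{n'}b+b\right)+2\left(\frac{n''}b+1\right). \tag{3}
$$

Within one residue class, $b$ requests with distinct labels have initial pieces of total length $b(b-1)$. The alive requests contain at least $n'/b-b$ disjoint groups of this kind. Therefore

$$
L\ge(n'-b^2)(b-1)+n''b\ge(n'+n''-b^2)(b-1).
$$

Substituting $n'+n''\le L/(b-1)+b^2$ in (3) gives the bound $Q$. ■

### 4.3. Joining the pieces

We use the theorem of Bassalygo and Pinsker (1973) on *strictly non-blocking networks*. For every $\nu\ge2$, there is a directed acyclic graph with $\nu$ inputs, $\nu$ outputs and $O(\nu\log\nu)$ arcs that has the following property. Given any collection of vertex-disjoint paths from inputs to outputs, any unused input can be joined to any unused output by a path that is vertex-disjoint from all of them.

**Theorem 3.** *For every $K\ge2$, there is a $K$-universal layout of maximum degree at most three with $O(K^{3/4}\log K)$ spare units. Given the layout and all the requests in advance, an allocation in which every request receives the units of a path can be found in time polynomial in $n$ and $K$.*

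**Proof.** Let $\ell$ be as in Lemma 3, and put

$$
b=\lceil K^{1/4}\rceil,\qquad L=K+K/b+18b^3(\ell+1).
$$

Define $Q$ as in Lemma 4.

*The layout.* For each $j=1,\dots,b$, take $\lfloor Q\rfloor$ disjoint paths of $j$ units, called *segments*. There are $\nu=b\lfloor Q\rfloor=O(K^{3/4})$ segments, and the number of units in them is at most

$$
Q\,\frac{b(b+1)}2=L\,\frac{b+1}{b-1}+O(b^3)=K+O(K^{3/4}\log K).
$$

Add a strictly non-blocking network with $\nu$ inputs and $\nu$ outputs, ignoring the directions of its arcs. Give each segment its own input, joined to its last unit, and its own output, joined to its first unit.

Finally, replace each network vertex of degree $k$ by a path of $k$ units, each of which inherits one of its edges. All degrees are now at most three, and disjoint paths before this replacement give disjoint paths after it. The network contributes $O(\nu\log\nu)=O(K^{3/4}\log K)$ units.

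*The allocation.* Let $N$ have load at most $K$. For each $d<b$, apply Lemma 3 to the set $N_d$ of requests of size $d$, with $h=\lceil b/d\rceil$. Regard each box as a request of size $hd$, so that $b\le hd<2b$. The total size of these boxes in slot $t$ is at most

$$
d\left(n_t(N_d)+\frac{n_t(N_d)}b+9hb(\ell+1)\right)\le\left(1+\frac1b\right)m_t(N_d)+18b^2(\ell+1).
$$

The boxes, together with the original requests of size at least $b$, therefore form a set $N'$ of load at most $L$. Cut the requests of $N'$ into pieces by Lemma 4.

Now sweep through $N'$. When a request starts, give each of its pieces an available segment of the same length. Lemma 4 guarantees that there are enough. List these segments in any order, and join the input of each to the output of the next through the network. These inputs and outputs are unused, since every alive request uses only those of its own segments. The non-blocking property therefore supplies the connections one at a time, disjointly from all current ones. When the request finishes, release its segments and connections.

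Each request of $N'$ now holds a path with at least as many units as its size, and requests alive together hold disjoint paths. Trim each path to the exact size. For a box of size $hd$, divide its path into $h$ subpaths of $d$ units, one for each row, and give each request in the box the subpath of its row. This is an allocation of $N$.

Each step is a sorting, a median computation, an integral flow computation or a path search, and the number of steps is polynomial in $n$ and $K$. ■

Two gaps remain. Without spare units, we do not know whether $\lfloor K^2/4\rfloor$ is the least number of edges for every $K$. For bounded degree, the least number of spare units lies between $\Omega(K^{1/2})$ and $O(K^{3/4}\log K)$. We also do not know whether a planar layout, such as the square grid, can be $K$-universal with $o(K)$ spare units.
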